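# Conjugate Gradient Inner Iterations in the Inexact Uzawa Algorithm: Divergence with Restarts and the Sharp Rate without Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear inexact Uzawa algorithm for symmetric saddle point problems with a positive definite leading block and a properly scaled Schur complement preconditioner. Let $\kappa$ bound the condition number of the preconditioned leading block, and let $\gamma$ be the convergence factor of the exact Uzawa algorithm. We first show that the accuracy threshold in the existing theory cannot be removed for conjugate gradients. For each $\gamma>0$, the undamped algorithm diverges for some problem and initial guess if the number of inner steps is below a multiple of $\sqrt\kappa$, the multiple depending on $\gamma$. We then show that the threshold disappears when the inner iteration is continued instead of restarted. With one new search direction per outer step, the algorithm converges for every symmetric positive definite preconditioner and every outer step length $0<\tau\le1$. Its convergence factor is $1-c\varepsilon$, where
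$$\varepsilon=\min\{\tau(1-\gamma),\ (1-\gamma)^{1/4}\tau^{-1/2}\kappa^{-3/4}\}.$$
Only $O(1+\log(1/\varepsilon))$ vectors need be stored. When all directions are stored, the rate is sharp in all three parameters, up to absolute constants, over every finite number of steps. For fixed $\gamma$, a suitable $\tau$ gives square root acceleration in $\kappa$ without any information about the preconditioner of the leading block. The same device removes the threshold for arbitrary contractive nonlinear inner solvers.

**Key words.** saddle point problems, inexact Uzawa algorithm, conjugate gradients, inner–outer iterations, subspace recycling, Stokes equations

**AMS subject classifications.** 65F10, 65N22, 65N30

## 1. Introduction

This paper asks how many conjugate gradient steps are needed inside each step of the inexact Uzawa algorithm. Let $H_1$ and $H_2$ be finite dimensional real Hilbert spaces, and consider
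$$\begin{pmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&0\end{pmatrix}\begin{pmatrix}X\\Y\end{pmatrix}=\begin{pmatrix}F\\G\end{pmatrix},\tag{1.1}$$
where $\mathbf A$ is symmetric and positive definite on $H_1$ and $\mathbf B$ maps $H_1$ onto $H_2$. Discretized Stokes equations are the standard example. The Uzawa algorithm alternates a solve with $\mathbf A$ and an update of $Y$. Its inexact versions [4], [7] truncate the solve.

Bramble, Pasciak and Vassilev [4] found two different behaviors. A linear symmetric preconditioner for $\mathbf A$ may be arbitrarily poor, provided that it is properly scaled. For a nonlinear solver, such as preconditioned conjugate gradients (PCG), their theorem requires a relative accuracy $\delta<(1-\gamma)/(3-\gamma)$, where $\gamma$ is the convergence factor of the exact algorithm. Their experiments raise two questions.

- One steepest descent step appeared to suffice, although it is far less accurate than the theorem requires. Is a threshold really needed for PCG?
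- The inexact Uzawa algorithm lacked the square root acceleration of the method of [3]. Can it be given that acceleration?

The threshold was later raised to $1/3$, independently of $\gamma$; see [5], [12], [1]. Convergence with less accurate solvers has been obtained by shortening the outer step [1], [11], [13]. With one steepest descent step, the damping factor in [13] is of order $1/\kappa$, where $\kappa$ is the condition number of the preconditioned leading block.

We answer both questions. Theorem 3.1 shows that a threshold is needed: restarted PCG requires a number of inner steps of order $\sqrt\kappa$ to guarantee convergence. Theorem 4.1 shows that one inner step suffices if PCG is continued across the outer steps, and that logarithmic storage is enough for this. For fixed $\gamma$, and apart from a logarithmic factor, the number of steps is of order $\kappa^{3/4}$ with the full outer step and $\kappa^{1/2}$ with a suitably shortened one. The latter is the order attained in [3], where the preconditioner must be scaled by means of a lower bound for its spectrum. Here the scaling is irrelevant, and every step length in $(0,1]$ gives convergence. Theorem 5.1 shows that the rate is sharp for the version with full storage. Theorem 4.2 treats a general nonlinear solver with any $\delta<1$.

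Several ingredients have precedents.

- Reusing search directions for successive right hand sides is a standard technique [8], [9]. Nested Galerkin spaces occur in adaptive Uzawa methods, with prescribed inner tolerances [2].
- Replacing a search over all earlier directions by a search over a few weighted sums goes back to Nemirovski [15]; see also [6].
- Our convergence proof uses frequency domain multipliers, in the spirit of [14].
- The passage from one to $n$ inner steps in Section 3 uses the polynomial mappings of [10].
- An exponent $3/4$ arises for a different method, the minimal residual iteration, in [16].

Section 2 defines the algorithms. Sections 3 and 4 analyze them with and without restarts. Section 5 proves sharpness, and Section 6 applies the results to a Stokes problem. Exact arithmetic is assumed, and no numerical experiments are reported.

## 2. The abstract algorithms

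Let $\mathbf Q_A$ and $\mathbf Q_B$ be symmetric and positive definite operators on $H_1$ and $H_2$. As in [4], we assume that for some $\gamma\in[0,1)$,
$$(1-\gamma)(\mathbf Q_BW,W)\le(\mathbf B\mathbf A^{-1}\mathbf B^TW,W)\le(\mathbf Q_BW,W)\quad\text{for all }W\in H_2.\tag{2.1}$$
We write $a=1-\gamma$. Of $\mathbf Q_A$ we assume only that
$$\operatorname{cond}(\mathbf Q_A^{-1}\mathbf A)\le\kappa.\tag{2.2}$$
The outer step length satisfies $0<\tau\le1$, and the error is measured by
$$\mathcal E_i=\|X-X_i\|_A+\|Y-Y_i\|_{Q_B}.$$

**Algorithm 2.1** (nonlinear Uzawa [4]). *Given $X_0$, $Y_0$ and a map $\Psi:H_1\to H_1$, set*
$$X_{i+1}=X_i+\Psi(F-\mathbf AX_i-\mathbf B^TY_i),\qquad Y_{i+1}=Y_i+\tau\mathbf Q_B^{-1}(\mathbf BX_{i+1}-G).$$

The accuracy of $\Psi$ is described by a number $\delta<1$ with
$$\|\Psi(\phi)-\mathbf A^{-1}\phi\|_A\le\delta\|\phi\|_{A^{-1}}\quad\text{for all }\phi\in H_1.\tag{2.3}$$
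For $n$ steps of PCG from a zero initial guess, (2.3) holds with
$$\delta=\delta_n=1/T_n\big((\kappa+1)/(\kappa-1)\big),$$
where $T_n$ is the Chebyshev polynomial. In Algorithm 2.1 the PCG process starts afresh at every outer step. The next algorithm allows it to retain information.

**Algorithm 2.2** (Galerkin–Uzawa). *Given $X_0$ and $Y_0$, for $i=0,1,\dots$ choose a subspace $V_i\subseteq H_1$ and find $D_i\in V_i$ with*
$$(\mathbf AD_i,W)=(F-\mathbf AX_i-\mathbf B^TY_i,W)\quad\text{for all }W\in V_i.$$
*Then set*
$$X_{i+1}=X_i+D_i,\qquad Y_{i+1}=Y_i+\tau\mathbf Q_B^{-1}(\mathbf BX_{i+1}-G),$$
$$Z_i=\mathbf Q_A^{-1}(F-\mathbf AX_{i+1}-\mathbf B^TY_i).$$

The basic choice is
$$V_0=\{0\},\qquad V_i=\operatorname{span}\{Z_0,\dots,Z_{i-1}\}.\tag{2.4}$$
If $Y_i$ were held fixed, the $X_i$ would be the PCG iterates. Thus (2.4) performs one step of a single, uninterrupted PCG process per outer step.

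To limit the storage, fix an integer $L$. For $0\le l\le L$ let $S_0^l=R_0^l=0$ and
$$S^l_{i+1}=(1-2^{-l})S^l_i+D_i,\qquad R^l_{i+1}=(1-2^{-l})R^l_i+Z_i.$$
The short memory choice is
$$V_i=\operatorname{span}\{S_i^l,\ R_i^l:\ 0\le l\le L\}.\tag{2.5}$$
The Gram matrix of these $2L+2$ vectors can be updated with $O(L)$ inner products. A step then needs one application each of $\mathbf Q_A^{-1}$ and $\mathbf Q_B^{-1}$, a bounded number of products with $\mathbf A$, $\mathbf B$ and $\mathbf B^T$, $O(L)$ vector operations, and a small dense solve. With either choice, the iterates are unchanged if $\mathbf Q_A$ is multiplied by a positive constant.

For the analysis we give $H_1$ the inner product $(\mathbf A\cdot,\cdot)$ and $H_2$ the inner product $(\mathbf Q_B\cdot,\cdot)$. Both are written $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$. Put
$$\mathcal B=\mathbf Q_B^{-1}\mathbf B,\qquad \mathcal B^*=\mathbf A^{-1}\mathbf B^T,\qquad K=\tau\mathcal B^*\mathcal B,\qquad M=\mathbf Q_A^{-1}\mathbf A.$$
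The operators $K$ and $M$ are selfadjoint. By (2.1), the spectrum of $\mathcal B\mathcal B^*$ lies in $[a,1]$, and that of $K$ lies in $\{0\}\cup[\tau a,\tau]$. Conversely, any such $\mathcal B$ and any positive definite $M$ arise from a problem (1.1): take $\mathbf A$ and $\mathbf Q_B$ to be identities, $\mathbf B=\mathcal B$ and $\mathbf Q_A=M^{-1}$.

Let $x_i=X-X_i$, $y_i=Y-Y_i$ and $d_i=X_{i+1}-X_i$. Both algorithms satisfy
$$\begin{aligned}x_{i+1}&=x_i-d_i,& y_{i+1}&=y_i+\tau\mathcal Bx_{i+1},\\ r_i&:=x_i+\mathcal B^*y_i,& e_i&:=r_i-d_i=x_{i+1}+\mathcal B^*y_i.\end{aligned}\tag{2.6}$$
Here $r_i$ is the exact correction and $e_i$ is the error of the inner solve. For Algorithm 2.1 with $n$ PCG steps, $d_i$ is the orthogonal projection of $r_i$ onto $\operatorname{span}\{Mr_i,\dots,M^nr_i\}$. For Algorithm 2.2, it is the orthogonal projection of $r_i$ onto $V_i$, and $Z_i=Me_i$.

Unsubscripted $c$ and $C$ denote positive absolute constants, which may change from line to line.

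## 3. Analysis of the algorithm with restarts

In this section we show that PCG cannot be truncated at will in Algorithm 2.1.

**Theorem 3.1.** *For each $\gamma\in(0,1)$ there are $\delta_*<1$ and $c_\gamma>0$ with the following property. Whenever $1\le n\le c_\gamma\sqrt\kappa$, there is a problem with $\dim H_1=2n$ and $\dim H_2=2$, satisfying (2.1) and (2.2), such that:*

1. *the map $\Psi$ given by $n$ steps of PCG satisfies (2.3) with $\delta=\delta_*$;*
2. *for some initial guess with $\mathcal E_0>0$, Algorithm 2.1 with $\tau=1$ gives $\mathcal E_{3j}=(3/2)^j\mathcal E_0$ for all $j$.*

*Remark 3.1.* If $n\ge\sqrt\kappa$, then $\delta_n<1/3$, and convergence follows from the results quoted in Section 1. Hence the number of inner steps needed to guarantee convergence has exactly the order $\sqrt\kappa$. The theorem makes no assertion about typical initial guesses.

*Proof.* We begin with $n=1$. Take $H_1=H_2=\mathbb R^2$ and
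$$M=\operatorname{diag}(\theta,1),\qquad K=\operatorname{diag}(1,1-\xi\theta),\qquad \mathcal B=K^{1/2},$$
where $\theta>0$ is small and $\xi$ is to be determined. Suppose that sequences $r_i\neq0$, $e_i$ and $\alpha_i$, $i\in\mathbb Z$, satisfy
$$\begin{gathered}r_{i+1}=(I-K)r_i+(I+K)e_i-e_{i-1},\\ e_i=(I-\alpha_iM)r_i,\qquad\langle e_i,Mr_i\rangle=0.\end{gathered}\tag{3.1}$$
Then $x_i=K^{-1}(r_i-e_{i-1})$ and $y_i=\mathcal B^{-1}(r_i-x_i)$ satisfy (2.6), and $d_i=\alpha_iMr_i$ is the steepest descent correction.

Write $r_i=(u_i,\sqrt w\,u_i')$ and $e_i=(v_i,\sqrt w\,v_i')$. We seek a solution in which, every three steps, the first components are multiplied by $-3/2$ and the second by $3/2$. The $\alpha_i$ are to have period three, with
$$\alpha_0=1+\theta\sigma_0,\qquad\alpha_1=1+\theta\sigma_1,\qquad\alpha_2=\sigma_2/\theta.$$
Normalize $v_2=v_2'=3/2$. The first component of the recurrence and the second component of $e_i=(I-\alpha_iM)r_i$ give
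$$u_0=\tfrac23v_1-2,\qquad u_1=2v_0+1,\qquad u_2=2v_1-v_0,$$
$$v_0'=-\theta\sigma_0u_0',\qquad v_1'=-\theta\sigma_1u_1',\qquad u_2'=-\frac{3\theta}{2(\sigma_2-\theta)}.$$

Nine equations remain for the unknowns $v_0,v_1,\sigma_2,u_0',u_1',w,\sigma_0,\sigma_1,\xi$. Divide the three orthogonality relations and the recurrence for $u_2'$ by $\theta$. The system is then smooth at $\theta=0$, where it reads
$$v_0=u_0,\quad v_1=u_1,\quad(1-\sigma_2)u_2=\tfrac32,\quad u_0'=2,\quad u_1'=-1,\quad 3w=2\sigma_2u_2,$$
$$u_jv_j=w\sigma_j(u_j')^2\ \ (j=0,1),\qquad-\frac3{2\sigma_2}=(\xi-2\sigma_1)u_1'+\sigma_0u_0'.$$
The first two equations form a nonsingular linear system, with solution $v_0=4$, $v_1=9$. Thus $u_2=14$. Each later equation determines one further unknown, with nonzero derivative:
$$\sigma_2=\tfrac{25}{28},\quad u_0'=2,\quad u_1'=-1,\quad w=\tfrac{25}3,\quad\sigma_0=\tfrac{12}{25},\quad\sigma_1=\tfrac{243}{25},\quad\xi=\tfrac{552}{25}.$$
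The Jacobian is therefore block triangular and invertible. By the implicit function theorem, there is a nearby solution for all small $\theta>0$.

Fix $\theta$ so small that $w>0$ and $0<\xi\theta\le\gamma$. Then (2.1) holds and $\mathcal E_{3j}=(3/2)^j\mathcal E_0$. Put $\delta_*=(1-\theta)/(1+\theta)$, and rescale $M$ so that its eigenvalues are $1\pm\delta_*$. This does not affect the iteration.

We now pass to general $n$. For $\kappa\ge4$ we have $\delta_n\ge1/\cosh(4n/\sqrt\kappa)$. Hence $\delta_n>\delta_*$ if $n\le c_\gamma\sqrt\kappa$ and $c_\gamma\le 1/2$ is small enough. The polynomial
$$\varphi(m)=1-\delta_nT_n\Big(\frac{\kappa+1-2m}{\kappa-1}\Big)$$
vanishes at zero. For each eigenvalue $\mu$ of $M$, the equation $\varphi(m)=\mu$ has $n$ distinct roots $m_l(\mu)$ in $(1,\kappa)$. Logarithmic differentiation of $\varphi-\mu$ at zero shows that the positive numbers
$$p_l(\mu)=\frac{\mu}{\varphi'(0)\,m_l(\mu)}$$
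have sum one. By Newton's identities, $\sum_lm_l(\mu)^{j-1}$ is independent of $\mu$ for $1\le j\le n$.

Let $\widetilde M$ be the diagonal matrix of order $2n$ with entries $m_l(\mu)$. Let $J:\mathbb R^2\to\mathbb R^{2n}$ send the unit eigenvector for $\mu$ to the vector with entries $p_l(\mu)^{1/2}$ in the positions belonging to $\mu$. Then, for certain scalars $b_j$,
$$J^*J=I,\qquad\varphi(\widetilde M)J=JM,\qquad J^*\widetilde M^jJ=b_jM\quad(1\le j\le n).$$
The vector $Jd_i=\alpha_i\varphi(\widetilde M)Jr_i$ lies in $\operatorname{span}\{\widetilde M^jJr_i:1\le j\le n\}$. Moreover,
$$\langle Je_i,\widetilde M^jJr_i\rangle=b_j\langle e_i,Mr_i\rangle=0\qquad(1\le j\le n).$$
So $Jd_i$ is the $n$-step PCG correction for $Jr_i$. It follows that $(Jx_i,y_i)$ are the errors of Algorithm 2.1 for the operators $\widetilde M$ and $\mathcal BJ^*$. The Schur complement is unchanged. Finally, $\|I-\varphi(\widetilde M)\|=\delta_*$, which gives (2.3) by the optimality of PCG. ∎

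## 4. Analysis of the algorithm without restarts

We now state the main result. It requires neither an inner tolerance nor a scaling of $\mathbf Q_A$.

**Theorem 4.1.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Assume (2.1) and (2.2), let $0<\tau\le1$, and put*
$$\varepsilon=\min\{\tau a,\ a^{1/4}\tau^{-1/2}\kappa^{-3/4}\}.\tag{4.1}$$
*Suppose that in Algorithm 2.2 each $V_i$ contains $S_i^l$ and $R_i^l$ for $0\le l\le L$, where $2^{-L}\le c_0\varepsilon$. Then*
$$\mathcal E_i\le C_0(\kappa/a)^{3/2}(1-c_0\varepsilon)^i\,\mathcal E_0\qquad\text{for all }i.$$
*In particular, this holds for (2.4), and for (2.5) with such an $L$.*

*Remark 4.1.* If $\tau\le(a\kappa)^{-1/2}$, then $\varepsilon=\tau a$. In this range, one inner step gives the same order of convergence as exact inner solves. The largest value of (4.1) is $\min\{a,\sqrt{a/\kappa}\}$, attained at $\tau=\min\{1,(a\kappa)^{-1/2}\}$. For comparison, the linear algorithm scaled as in [4] can have a convergence factor as large as $1-1/\kappa$. This happens when eigenvectors for the extreme eigenvalues of $M$ lie in the kernel of $\mathbf B$.

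The second result concerns an arbitrary inner solver.

**Theorem 4.2.** *There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. Assume (2.1), and let $\Psi$ satisfy (2.3) with any $\delta<1$. For $0<\tau\le1$ put*
$$\varepsilon'=a\min\{\tau,\ (1-\delta)^2/\tau\}.$$
*Suppose that in Algorithm 2.2 each $V_i$ contains $\Psi(F-\mathbf AX_i-\mathbf B^TY_i)$ and $S_i^l$ for $0\le l\le L$, where $2^{-L}\le c_1\varepsilon'$. Then*
$$\mathcal E_i\le C_1\,a^{-2}(1-\delta)^{-2}(1-c_1\varepsilon')^i\,\mathcal E_0\qquad\text{for all }i.$$

*Remark 4.2.* The hypothesis on the $S_i^l$ holds for every $L$ when the spaces $V_i$ are nested. Thus Galerkin projection onto all the outputs of $\Psi$ removes the threshold of [4], also for $\tau=1$.

Both proofs rest on one lemma. It says that orthogonality to the $S_i^l$ forces the inner errors $e_i$ to vary slowly with $i$. We first set up the notation.

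Let $\omega$ and $\eta$ be powers of two with
$$2^{-L}\le2\omega\le\min\{\eta,\tau a\},\qquad\eta\le1/4,\tag{4.2}$$
and let $\rho=\sqrt{1-\omega}$. On the circle $|z|=\rho$ write
$$s=z-1,\qquad t=|s|^2.$$
Then $2\operatorname{Re}s=-(t+\omega)$, so that for real $\lambda$,
$$|s+\lambda|^2=(1-\lambda)t+\lambda^2-\lambda\omega.\tag{4.3}$$
Since $t\le4$, it follows that
$$c(t+\lambda^2)\le|s+\lambda|^2\le t+\lambda^2\qquad\text{if }\lambda=0\text{ or }2\omega\le\lambda\le1.\tag{4.4}$$
This applies to every eigenvalue $\lambda$ of $K$.

Fix $N$, and continue (2.6) beyond step $N$ with exact solves, so that $e_i=0$ for $i>N$. Every orthogonality relation for $e_i$ remains valid. The continued sequences are $O((1-\tau a)^i)$, and $1-\tau a<\rho$. Hence the transforms
$$\hat e=\sum_{i\ge0}e_iz^{-i},\qquad\hat d=\sum_{i\ge0}d_iz^{-i},\qquad\hat y=\sum_{i\ge0}y_iz^{-i},\qquad\hat x=\sum_{i\ge0}x_{i+1}z^{-i}$$
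converge on the circle. Integrals below are mean values over this circle, and inner products are extended to be linear in the first argument and conjugate linear in the second. We write
$$\|\hat e\|^2=\int|\hat e|^2=\sum_i\rho^{-2i}|e_i|^2.$$

From (2.6),
$$z\hat d=zx_0-s\hat x,\qquad s\hat y=\tau\mathcal B\hat x+zy_0,\qquad\hat e=\hat x+\mathcal B^*\hat y.$$
Eliminating $\hat x$ and $\hat y$ gives
$$z\hat d=-s^2(s+K)^{-1}\hat e+g,\qquad g=zx_0+zs(s+K)^{-1}\mathcal B^*y_0.\tag{4.5}$$
By (4.4), $|g|\le C\mathcal E_0$.

It suffices to bound $\|\hat e\|$. Indeed, $|e_i|\le\rho^i\|\hat e\|$, and
$$y_{i+1}=(I-\tau\mathcal B\mathcal B^*)y_i+\tau\mathcal Be_i,\qquad x_{i+1}=e_i-\mathcal B^*y_i.$$
As $\rho-(1-\tau a)\ge\tau a/2$, we obtain
$$\mathcal E_i\le C\rho^i\big(\mathcal E_0+\|\hat e\|/a\big)\qquad(i\le N).\tag{4.6}$$

**Lemma 4.3.** *Assume (2.1) and (4.2), and suppose that each $V_i$ contains $S_i^l$ for $0\le l\le L$. Then*
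$$\int t|\hat e|^2\le C\int P|\hat e|^2+\frac C\eta\,\mathcal E_0\|\hat e\|,\qquad P=\frac{\eta^3/a+\tau\omega^2}{t+\eta^2}+\frac{\tau\omega^3}{\eta(t+\omega^2)}.$$

*Proof.* Let $\lambda=2^{-l}$ with $0\le l\le L$ and $\lambda\ge2\omega$. The error $e_i$ is orthogonal to $d_i$ and to $S_i^l$, and hence to $S^l_{i+1}$. The sequence $(S_{i+1}^l)_{i\geq 0}$ has transform $z\hat d/(s+\lambda)$. By Parseval's identity,
$$\int m\,\langle z\hat d,\hat e\rangle=0\tag{4.7}$$
for every linear combination $m$ of the functions $1/(s+\lambda)$ with these $\lambda$. We shall construct such an $m$ with
$$|m|\le C/\eta,\qquad\operatorname{Re}\frac{ms^2}{s+k}\ge\frac t4-CP\quad\text{for all }k\in\{0\}\cup[\tau a,\tau].\tag{4.8}$$
The lemma then follows by inserting (4.5) into (4.7), taking real parts, and expanding $\hat e$ in eigenvectors of $K$.

Fix $k$ and put $f=t/|s+k|^2$. By (4.4), $t/(t+k^2)\le f\le C$. For any complex number $u$,
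$$\Phi(u):=\operatorname{Re}\frac{us}{s+k}=\Big(1-\frac k2\Big)f\operatorname{Re}u-\frac{k}{|s+k|^2}\Big(\frac\omega2\operatorname{Re}u+\operatorname{Im}u\operatorname{Im}s\Big).\tag{4.9}$$

We first examine, for $2\omega\le\lambda\le1/4$, the function
$$U_\lambda=\frac{2s}{s+\lambda}-\frac s{s+2\lambda}=1-\frac{2\lambda^2}{(s+\lambda)(s+2\lambda)}.$$
By (4.4), $|U_\lambda|\le C$ and $|U_\lambda/s|\le C/\lambda$. The arithmetic–geometric mean inequality and (4.3) give
$$\operatorname{Re}U_\lambda\ge\frac12\Big(1-\frac{\lambda^2}{|s+\lambda|^2}\Big)+\frac12\Big(1-\frac{4\lambda^2}{|s+2\lambda|^2}\Big)\ge\frac{ct-C\lambda\omega}{t+\lambda^2}.$$
In the imaginary part, the leading terms of the two fractions cancel:
$$\operatorname{Im}U_\lambda\operatorname{Im}s=\frac{2\lambda(\operatorname{Im}s)^2(3\lambda^2-\lambda t-\lambda\omega)}{|s+\lambda|^2|s+2\lambda|^2}\le\frac{C\lambda^3}{t+\lambda^2}.$$

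We use these bounds in (4.9), noting that $k/|s+k|^2\le C/(\tau a)$. The term $k\omega/|s+k|^2$ is treated in two cases.

- If $t\le\lambda^2$, it is at most $C\lambda^3/(\tau a(t+\lambda^2))$.
- If $t>\lambda^2$, it is at most $C\omega\sqrt{f/t}$. This is bounded by an arbitrarily small multiple of $f$ plus a multiple of $\omega^2/t$.

Therefore
$$\Phi(U_\lambda)\ge f\,\frac{ct-C\lambda\omega}{t+\lambda^2}-C\,\frac{\lambda^3/(\tau a)+\omega^2}{t+\lambda^2}.\tag{4.10}$$
For $\lambda=2\omega\le\tau a$, this implies
$$\Phi(U_{2\omega})\ge cf-\frac{C\omega^2}{t+\omega^2}.$$
For $\lambda=\eta$, the negative part of the first term in (4.10) is at most $Cf\omega/\eta$. Hence, for a sufficiently large absolute constant $C'$,
$$\tau\,\Phi\Big(U_\eta+C'\frac\omega\eta U_{2\omega}\Big)\ge c\,\tau f\,\frac t{t+\eta^2}-CP.\tag{4.11}$$

Next take $u=\rho^2s/z$, which corresponds to $\lambda=1$. Here $\operatorname{Re}u=(t-\omega)/2$ and $\operatorname{Im}u=\operatorname{Im}s$. From (4.9) and $t\le f(t+k^2)$,
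$$\Phi(\rho^2s/z)\ge\frac{ft}4-\frac{\omega f}2-\frac{5kf}4\ge\frac t4-2(k+\omega)f.\tag{4.12}$$
If $t\ge\eta^2$, then $(k+\omega)f\le4\tau ft/(t+\eta^2)$. If $t<\eta^2$, then $(k+\omega)f\le C(\sqrt t+\omega)\le C\eta\le CP$.

Adding a large absolute multiple $C''$ of (4.11) to (4.12) thus proves (4.8) for
$$m=\frac{\rho^2}z+\frac{C''\tau}s\Big(U_\eta+C'\frac\omega\eta U_{2\omega}\Big).$$
This $m$ involves only $\lambda=1,\eta,2\eta,2\omega,4\omega$, so it is admissible in (4.7). ∎

*Proof of Theorem 4.1.* Scale $M$ so that its spectrum lies in $[1/\kappa,1]$. Put
$$q(z)=\langle M\hat e,\hat e\rangle,\qquad\bar q=\int q,$$
so that $q\le|\hat e|^2\le\kappa q$.

Let $\lambda=2^{-l}\ge2\omega$ and $\beta=1-\lambda$. The sequence $(R_i^l)_{i\ge0}$ has transform $M\hat e/(z-\beta)$, and $e_i$ is orthogonal to $R_i^l$. Hence
$$\int\frac q{z-\beta}=0.\tag{4.13}$$
For $\beta=0$ this gives $\int q\operatorname{Re}z=0$, and so
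$$\bar q\le(1+\rho^2)\bar q=\int tq\le\int t|\hat e|^2.\tag{4.14}$$
For $2\omega\le\lambda\le1/4$ we have $\rho^2-\beta^2\ge\lambda$ and
$$2\beta\operatorname{Re}\frac1{z-\beta}=\frac{\rho^2-\beta^2}{|z-\beta|^2}-1.$$
Thus (4.13) and (4.4) give
$$\int\frac{|\hat e|^2}{t+\lambda^2}\le\frac{\kappa\bar q}\lambda.$$
Use this with $\lambda=\eta$ and $\lambda=2\omega$ in Lemma 4.3. Together with (4.14), it yields
$$\bar q\le C\kappa\Big(\frac{\eta^2}a+\frac{\tau\omega^2}\eta\Big)\bar q+\frac C\eta\,\mathcal E_0\sqrt{\kappa\bar q}.\tag{4.15}$$

Let $\zeta\le1/4$ be a small absolute constant. Choose the powers of two so that
$$\tfrac12\zeta\sqrt{a/\kappa}<\eta\le\zeta\sqrt{a/\kappa},\qquad\tfrac18\zeta\varepsilon<\omega\le\tfrac14\zeta\varepsilon.$$
We have
$$\varepsilon\le(\tau a)^{1/3}\big(a^{1/4}\tau^{-1/2}\kappa^{-3/4}\big)^{2/3}=\sqrt{a/\kappa}.$$
So (4.2) holds if $c_0=\zeta/16$. The coefficient of $\bar q$ on the right of (4.15) is at most $C(\zeta^2+\zeta)$, and we fix $\zeta$ so that this is at most $1/2$. Then
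$$\|\hat e\|\le\sqrt{\kappa\bar q}\le C\kappa\,\mathcal E_0/\eta.$$
Since $\rho\le1-c_0\varepsilon$ and $N$ is arbitrary, (4.6) completes the proof. ∎

*Proof of Theorem 4.2.* By (2.3) and the minimizing property of the projection, $|e_i|\le\delta|r_i|$. As $|r_i|^2=|e_i|^2+|d_i|^2$, it follows that $(1-\delta)|e_i|^2\le|d_i|^2$. Now (4.4), (4.5) and Lemma 4.3 give
$$(1-\delta)\|\hat e\|^2\le C\int t|\hat e|^2+C\mathcal E_0^2\le C(\max P)\|\hat e\|^2+\frac C\eta\mathcal E_0\|\hat e\|+C\mathcal E_0^2.$$
For a small absolute constant $\zeta\le1/4$, choose
$$\tfrac12\zeta a(1-\delta)<\eta\le\zeta a(1-\delta),\qquad\tfrac12\zeta^2\varepsilon'<\omega\le\zeta^2\varepsilon'.$$
Since $\varepsilon'\le a(1-\delta)$, condition (4.2) holds if $c_1=\zeta^2/4$. Also,
$$\max P\le\frac\eta a+\frac{2\tau\omega}\eta\le5\zeta(1-\delta).$$
For small $\zeta$ the first term on the right is absorbed, leaving $\|\hat e\|\le C\mathcal E_0/(\eta(1-\delta))$. The result follows from (4.6). ∎

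The best step length in Remark 4.1 involves $\kappa$. It can instead be chosen from the number of steps that one intends to take.

**Corollary 4.4.** *There is an absolute constant $C_2$ with the following property. Assume (2.1) and (2.2). Given $N\ge1$ and $0<\vartheta\le1/2$, put $\ell=C_2\log(N/\vartheta)$. Apply Algorithm 2.2 with (2.5), where*
$$\tau=\min\{1,\ \ell/(aN)\},\qquad L=\lceil\log_2N\rceil.$$
*If $N\ge\ell\max\{1/a,\sqrt{\kappa/a}\}$, then $\mathcal E_N\le\vartheta\,\mathcal E_0$.*

*Proof.* The condition on $N$ gives $\tau=\ell/(aN)\le(a\kappa)^{-1/2}$. Hence $\varepsilon=\ell/N$. For large $C_2$ we have $2^{-L}\le c_0\varepsilon$ and $\sqrt{\kappa/a}\le N$. Theorem 4.1 then gives
$$\mathcal E_N\le C_0N^3e^{-c_0\ell}\mathcal E_0\le\vartheta\,\mathcal E_0.\qquad∎$$

## 5. Sharpness of the rate

The form of (4.1) suggests that long outer steps slow the iteration down. We show that this effect is real, even when every search direction is kept.

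**Theorem 5.1.** *There is an absolute constant $C_3$ with the following property. Let $\kappa\ge1$, $0\le\gamma<1$ and $0<\tau\le1$, and suppose that $\varepsilon$ in (4.1) satisfies $C_3\varepsilon<1$. For every $N$ there are a finite dimensional problem satisfying (2.1) and (2.2), and an initial guess with $\mathcal E_0>0$, such that Algorithm 2.2 with (2.4) gives*
$$\mathcal E_i\ge(1-C_3\varepsilon)^i\,\mathcal E_0\qquad(0\le i\le N).$$

We shall prescribe the iterates first and find the preconditioner afterwards, by means of the following lemma.

**Lemma 5.2.** *Let $U$ and $W$ be linear maps from $\mathbb R^N$ into a Euclidean space, with $U^*W=I$. There is a symmetric positive definite $M$ with $MW=U$ and $\operatorname{cond}M\le6\|U\|^2\|W\|^2$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $W$, and put
$$M=UU^*+\|U\|^2(I-\Pi).$$
Then $MW=U$ and $\|M\|\le2\|U\|^2$. Write an arbitrary vector as $v=Wp+v'$ with $v'=(I-\Pi)v$. Then $p=U^*v-U^*v'$. Since $\|U\|\|W\|\ge1$,
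$$|v|^2\le\|W\|^2\big(|U^*v|+\|U\||v'|\big)^2+|v'|^2\le3\|W\|^2\langle Mv,v\rangle.\qquad∎$$

*Proof of Theorem 5.1.* Let $\Lambda$ be a large absolute constant, to be fixed below.

Suppose first that $\tau<4\Lambda(a\kappa)^{-1/2}$. Then $\tau a\le(4\Lambda)^{3/2}\varepsilon$. Take $H_1=H_2=\mathbb R$, $\mathcal B=\sqrt a$, $x_0=0$ and $y_0=1$. The algorithm gives $y_i=(1-\tau a)^{i-1}$ for $i\ge1$, which proves the claim.

Now let $\tau\ge4\Lambda(a\kappa)^{-1/2}$, so that $\varepsilon=a^{1/4}\tau^{-1/2}\kappa^{-3/4}$. Put
$$b=\Lambda\sqrt{a/\kappa},\qquad\omega=\Lambda^{3/2}\varepsilon,\qquad\rho=\sqrt{1-\omega}.$$
Then $2\omega\le b\le\tau a$. We use $z$, $s$ and $t$ as in Section 4. Formulas (4.3) and (4.4) remain valid, and $t\ge\omega^2/4$.

*Step 1: two densities.* Define a function $k$ on the circle by
$$\frac\tau k=1+\Big(\frac1a-1\Big)\frac{b^2}{t+b^2}.$$
It satisfies
$$\tau a\le k\le\tau,\qquad\frac{\tau t}k\le t+\frac{b^2}a,\qquad k\le\frac{\tau a(t+b^2)}{b^2}.\tag{5.1}$$
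Let
$$\nu=\rho^2-(1-b)(1-\tau)\in(0,2\tau],\qquad w=|s+b|^{-2}|s+\tau|^{-2},$$
and, with an absolute constant $\Gamma\ge24$, set
$$\mu_1=\frac{\nu w|s+k|^2}k,\qquad\mu_0=\frac{\Gamma b}{\tau t}-w\Big[(b-\omega)(\tau-\omega)+t\Big(\frac\nu k-\rho^2\Big)\Big].$$

We have $\nu/\tau-\rho^2=(b-\omega)(1-\tau)/\tau$. By (5.1), the square bracket is therefore nonnegative and at most
$$b\tau+\frac{bt}\tau+\frac{2b^2}a\le\frac{3b(t+\tau^2)}\tau.$$
By (4.4), we can fix $\Gamma$ so large that $0\le\mu_0\le\Gamma b/(\tau t)$. From (5.1) and $b\le\tau a$,
$$\mu_1\le C\,\frac{\tau t/k+\tau k}{(t+b^2)(t+\tau^2)}\le C\Big(\frac1{a\tau^2}+\frac a{b^2}\Big)\le\frac{Ca}{b^2}.$$

Put $e=(\sqrt{\mu_0},\sqrt{\mu_1})$ and $K=\operatorname{diag}(0,k)$. At every point of the circle,
$$|e|^2\le C\Big(\frac b{\tau\omega^2}+\frac a{b^2}\Big)\le\frac{C\kappa}{\Lambda^2},\qquad|s^2(s+K)^{-1}e|^2=t\mu_0+\frac{\nu wt^2}k\le C.\tag{5.2}$$
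The second bound uses (5.1) and $b^2/a\le\tau^2$.

*Step 2: an analytic function.* Using $z\bar z=\rho^2$ and $t=1+\rho^2-z-\bar z$, one checks that
$$\nu s+\rho^2t-(b-\omega)(\tau-\omega)=-z(\bar s+b)(\bar s+\tau).$$
Also $\mu_1s/(s+k)=\nu w(t/k+s)$ and $\bar s=-(s+\omega)/z$. Consequently
$$H:=-s\Big(\mu_0+\frac{\mu_1s}{s+k}\Big)=\frac z{s+\tau}\,H_0,\qquad H_0=\frac{\Gamma b}\tau\,\frac{s+\tau}{s+\omega}+\frac s{s+b}.\tag{5.3}$$
Thus $H$ is a rational function with real coefficients, analytic in $|z|\ge\rho$ and at infinity.

We claim that $|H_0|\ge1/2$ in this region. The quotient $(s+\tau)/(s+\omega)$ has nonnegative real part there, since the disc with diameter $[1-\tau,1-\omega]$ lies inside the circle. If $|s+b|\ge2b$, it follows that $\operatorname{Re}H_0\ge1/2$. Otherwise we use
$$|s+\omega|\le3b,\qquad|s+\tau|\ge\tau/2,\qquad|s+b|\ge b/2.$$
The first term of $H_0$ then has modulus at least $\Gamma/6\ge4$, and the second has modulus at most $3$. This proves the claim. Hence $1/H$ is analytic in the same region, and $|1/H|\le4$.

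*Step 3: the iterates.* Let $H_1$ and $H_2$ be, for the moment, the spaces of square integrable functions on the circle with values in $\mathbb C^2$ and $\mathbb C$. Regard them as real spaces, by taking the real part of the inner product. Define
$$\mathcal B(f_0,f_1)=\sqrt{k/\tau}\,f_1.$$
Then $\tau\mathcal B^*\mathcal B=K$, and (2.1) holds by (5.1). For $i\ge0$ put
$$e_i=z^ie,\qquad x_{i+1}=z^is(s+K)^{-1}e,\qquad y_i=z^i\,\frac{\sqrt{\tau k\mu_1}}{s+k},$$
and let $x_0=x_1$. These sequences satisfy (2.6), with
$$d_0=0,\qquad d_{j+1}=-z^js^2(s+K)^{-1}e.$$
Moreover $|x_{i+1}|=\rho^i|x_1|$ and $|y_i|=\rho^i|y_0|$. Hence $\mathcal E_i\ge\rho^i\mathcal E_0\ge(1-\omega)^i\mathcal E_0$.

Let $W$ and $D$ have the columns $\rho^{-i}e_i$ and $\rho^{-i}d_{i+1}$, respectively, for $0\le i<N$. By (5.2) and Parseval's identity,
$$\|W\|^2\le C\kappa/\Lambda^2,\qquad\|D\|\le C.$$
By (5.3), the matrix $T=D^*W$ has entries
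$$T_{ji}=\int(z/\rho)^{j-i}H.$$
It is a lower triangular Toeplitz matrix. Its inverse is the corresponding matrix for $1/H$, so $\|T^{-1}\|\le4$. In particular, $e_i$ is orthogonal to $d_1,\dots,d_i$.

Only finitely many inner products, each the mean value of a continuous function, enter these statements for $i\le N$. By Carathéodory's theorem, a finitely supported probability measure on the circle gives the same values. We use that measure from now on. The spaces $H_1$ and $H_2$ are then finite dimensional, and (2.1), (2.6) and all the bounds remain true.

*Step 4: the preconditioner.* Apply Lemma 5.2 with $U=D(T^{-1})^*$. It gives $M$ with
$$\operatorname{cond}M\le C\kappa/\Lambda^2.$$
The constant $C$ does not depend on $\Lambda$, and we fix $\Lambda$ so that the right side is at most $\kappa$. Since $MW=U$ and $T^{-1}$ is triangular,
$$\operatorname{span}\{Me_0,\dots,Me_{i-1}\}=\operatorname{span}\{d_1,\dots,d_i\}\qquad(i\le N).$$
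The vector $d_i$ lies in this space, and $e_i=r_i-d_i$ is orthogonal to it. By induction, the prescribed sequences are the errors of Algorithm 2.2 with (2.4) for $i\le N$. The theorem follows with $C_3=(4\Lambda)^{3/2}$. ∎

## 6. Application to a Stokes problem

Consider the finite element discretization of the Stokes equations on the unit square used in [4, Section 5], with mesh size $h$. Condition (2.1) holds with $\mathbf Q_B=\mathbf I$ and with $\gamma$ independent of $h$. Take $\mathbf Q_A=\mathbf I$, as in the first experiments of [4]. The inverse and Poincaré inequalities allow us to take $\kappa$ proportional to $h^{-2}$. The constants in this section depend on the discretization but not on $h$.

For the linear inexact Uzawa algorithm, the estimate of [4] gives a convergence factor $1-ch^2$. For restarted conjugate gradients with the full outer step, the threshold $\delta<1/3$ asks for a number of inner steps of order $h^{-1}$. By Theorem 3.1, no argument based only on (2.1) and (2.2) can lower that order.

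Now use Algorithm 2.2 with (2.5) and $L=O(\log(1/h))$, so that each outer step contains a single inner step. By Theorem 4.1, the error is reduced by a factor $\vartheta$ after
$$O\big(h^{-3/2}\log(1/(h\vartheta))\big)\ \text{ steps if }\tau=1,\qquad O\big(h^{-1}\log(1/(h\vartheta))\big)\ \text{ steps if }\tau=h.$$
Apart from the term $\log(1/h)$, the second count has the order of the conjugate gradient method for the Poisson equation on the same mesh. Compared with the linear algorithm, the price is $O(\log(1/h))$ stored vectors and inner products per step. No eigenvalue of $\mathbf A$ has to be estimated.
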